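# Strings Are the Worst Case: Exact Sensitivity Peaks for Undirected Networks of Identical Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entries of the sensitivity matrix of a network of identical single-input single-output agents, coupled through a grounded undirected graph in which every cut has weight at least one. At each non-real value of the loop gain, the largest entry over all such networks is attained at the free end of an explicit string. We use this to find the exact limiting height of the peak that forms at an imaginary axis pole as a uniform string grows, for which Pates and Yamamoto gave a lower bound. No other topology in the class has a higher limiting peak. For proper loops and bounded Laplacian spectra, we also characterise when the entries have an H-infinity bound that is independent of size and topology.

## I. Introduction

The sensitivity function $1/(1+P(s)C(s))$ of a single feedback loop vanishes at the poles of $PC$, so disturbances at nearby frequencies are well rejected. A large network can lose this benefit. Pates and Yamamoto [1] showed this for the sensitivity $S_N$ at the free end of a string of $N$ identical agents. Their main theorem states that $\sup_N\|S_N\|_\infty$ is infinite if $PC$ has an open right half plane pole, or an imaginary axis pole of multiplicity three or more. It gives a positive lower bound for a double imaginary axis pole, and the bound zero for a simple one.

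Upper bounds for strings are also known. Yamamoto and Smith [2] proved boundedness in $N$ for a class of passive mass chains. A frequency-wise bound was obtained in [3] from an invariant disc, and the problem of reducing its conservatism was raised there. For general graphs, Tonetti and Murray [4] derived formulae for network sensitivities and a Bode integral. These results do not determine the height of the peak, or whether another topology could make it higher. We answer both questions.

*1) The Worst-Case Topology:* Consider all grounded undirected networks whose cuts have weight at least one. Theorem 1 gives the exact maximum, over all these networks and all pairs of agents, of the sensitivity at any non-real loop gain. The maximiser is a string that is uniform except for its link to the ground.

Paths are known to be extremal, for a given minimum cut, in real variational problems such as the spectral gap [5], [6] and torsional rigidity [7]. We borrow the ordering of the nodes by the size of the solution from this literature (see [6]), which follows the level set method used by Talenti [8]. The idea of an invariant region comes from [3]. The difficulty here is that frequency responses are complex, and near a resonance the usual maximum and minimum energy principles are unavailable.

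*2) $\mathscr H_\infty$-norm Limitations:* Theorem 2 replaces the lower bound of [1] by an equality, under the same hypotheses. At a double imaginary axis pole whose Laurent coefficients satisfy $a_{-2}>0$ and $\operatorname{Re}a_{-1}>0$, the limiting peak is
$$\frac{4\sqrt{a_{-2}}}{\pi\operatorname{Re}a_{-1}},$$
both for uniform strings and in the worst case over the whole class. At a simple imaginary axis pole it is zero or infinite, depending on the residue. For proper loops, Theorem 3 characterises uniform boundedness over networks with bounded spectrum. Under a gain margin condition, it also gives the leading asymptotics of $\|S_N\|_\infty$. Theorem 4 finds the infimum of the uniform bound over compensators, for strictly proper plants.

All of these statements concern individual entries. Norms that aggregate the errors of all agents can grow with $N$ even when the entries do not [2], [9].

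## Notation

The open right half plane is $\mathbb C_+$, the real rational functions form the set $\mathscr R$, and square roots are principal. We write $\|F\|_\infty=\sup_{s\in\mathbb C_+}|F(s)|$, which is infinite if $F$ has a pole in $\overline{\mathbb C}_+$. The space of bounded analytic functions on $\mathbb C_+$ is $\mathscr H_\infty$. For matrices, $|A|_{\max}=\max_{i,k}|[A]_{i,k}|$ and $\|F\|_{\max}=\max_{i,k}\|[F]_{i,k}\|_\infty$. The inverse of a singular matrix is assigned infinite size. The relation $a\sim b$ means $a/b\to1$.

## II. Problem Description

Let $P,C\in\mathscr R$ and $G=PC$. A network is an undirected graph on nodes $0,1,\dots,n$ with edge weights $w_{il}>0$. Node $0$ is the ground, or leader. The grounded Laplacian $L\in\mathbb R^{n\times n}$ and the sensitivity matrix are given by
$$(Lu)_i=\sum_l w_{il}(u_i-u_l),\quad u_0=0,\qquad S^L(s)=(I+G(s)L)^{-1}.$$

Let $\mathcal L$ be the set of these matrices, of all sizes, for which every cut of the graph has total weight at least one. It includes all connected unweighted graphs. The cut condition is a normalisation, since a graph with minimum cut $c>0$ is covered by using $L/c$ and $cG$. For $4\le\Lambda<\infty$, let $\mathcal L_\Lambda$ consist of the $L\in\mathcal L$ whose eigenvalues are at most $\Lambda$.

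We need strings of any real length $x>0$. Write $x=N-1+\sigma$ with $N\in\mathbb N$ and $0<\sigma\le1$. Let $L_x\in\mathcal L$ describe the path $1,2,\dots,N,0$, in which the last edge has weight $1/\sigma$ and the others have weight one. Put
$$S_x(s)=[(I+G(s)L_x)^{-1}]_{1,1}.$$
For integer $x$ these are the $L_N\in\mathcal L_4$ and $S_N$ of [1].

Given $h\in\mathbb C$, define $U(x)=x$ on $[-1,1]$ and
$$U(x+1)=(2+h)U(x)-U(x-1),\qquad x\ge0.$$
Let $V(x)=U(x+1)-U(x)$. Both functions are continuous, and affine between consecutive integers. Moreover $V=1$ on $[-1,0]$, and
$$V(x)=V(x-1)+hU(x),\qquad x\ge0.\tag{1}$$
By (1), the vector $v=(U(x),U(x-1),\dots,U(\sigma))^T$ satisfies
$$(L_x+hI)v=(V(x),0,\dots,0)^T.\tag{2}$$
Hence $S_x=hU(x)/V(x)$ when $h=1/G$. Finally, if $h=4\sinh^2(\theta/2)$ and $\sinh\theta\neq0$, then at the integers
$$U(N)=\sinh(N\theta)/\sinh\theta.\tag{3}$$

## III. Results

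### A. The Worst-Case Topology

The first result reduces a maximisation over all graphs to a scalar recursion.

**Theorem 1.** *Let $g\in\mathbb C\setminus\mathbb R$ and $h=1/g$. Then $\operatorname{Re}(U(x)V(x))$ has a smallest positive zero $x_0$, and*
$$\max_{L\in\mathcal L}|(I+gL)^{-1}|_{\max}=\big|[(I+gL_{x_0})^{-1}]_{1,1}\big|=\left|\frac{hU(x_0)}{V(x_0)}\right|.\tag{4}$$
*In addition, for every $g\in\mathbb C\setminus(-\infty,0]$ and $L\in\mathcal L$,*
$$|(I+gL)^{-1}|_{\max}\le 1/\operatorname{Re}\sqrt g.\tag{5}$$

A non-constant $G$ is non-real on a dense subset of $\mathbb C_+$. For such $G$ and any weight $W\in\mathscr R$, it follows that
$$\sup_{L\in\mathcal L}\|WS^L\|_{\max}=\sup_{x>0}\|WS_x\|_\infty,$$
where both sides may be infinite. A specification met by these strings is therefore met by every entry of every network in $\mathcal L$.

**Example 1.** Take $g=-j$. On $(0,1]$ we have $\operatorname{Re}(UV)=x$. For $x=1+\sigma$,
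$$U=1+\sigma+j\sigma,\qquad V=1-\sigma+j(1+2\sigma),\qquad \operatorname{Re}(UV)=1-\sigma-3\sigma^2.$$
Thus $x_0=(5+\sqrt{13})/6$. The maximum in (4) is approximately $0.768$, and is attained by two agents with a ground link of weight approximately $2.30$.

*Proof of Theorem 1.* Stages 1 and 2 use the strings to build a convex set $K\subset\mathbb C$. Stage 3 compares an arbitrary network with $K$, and Stage 4 proves (5). By conjugation, we may assume $\operatorname{Im}h>0$ in Stages 1–3.

*Stage 1: The length $x_0$.* By (2),
$$\overline{U(x)}V(x)=E+hM,\qquad E=v^*L_xv\ge\sigma,\qquad M=v^*v>0,\tag{6}$$
where $\sigma$ is the contribution of the ground link to $E$. So $U$ and $V$ do not vanish for $x>0$, and $\gamma=V/U$ has positive imaginary part.

Let $\phi$ be the continuous argument of $U$ that is zero on $(0,1]$. Then $\psi=\phi+\arg\gamma>\phi$ is a continuous argument of $V$. For an integer $k\geq1$ and $x\in[k,k+1]$, we have $U(x)=U(k)(1+(x-k)\gamma(k))$. Hence $\phi$ is nondecreasing.

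In (3) we can take $\operatorname{Re}\theta>0$ and $0<\operatorname{Im}\theta<\pi$. Then $\phi(k+1)-\phi(k)\to\operatorname{Im}\theta$, so $\phi\to\infty$. Also $\phi+\psi=\arg(1+hx)\to0$ as $x\to0$. There is therefore a first point $x_0$ at which $\phi+\psi=\pi/2$, and this is the first positive zero of $\operatorname{Re}(UV)$. For $0<x\le x_0$, both $U(x)$ and $V(x)$ lie in the closed first quadrant.

*Stage 2: An invariant set.* Define
$$H_x=\{Y\in\mathbb C:\operatorname{Im}[U(x)^2(Y-\gamma(x))]\ge0\},\qquad K=\bigcap_{0<x\le x_0}H_x,$$
and let $\Phi_\tau(Y)=h+Y/(1+\tau Y)$. The set $K$ is closed and convex. For $x\le1$ we have $H_x=\{\operatorname{Im}Y\ge\operatorname{Im}h\}$, so $K$ lies in the open upper half plane. We claim that:

- (a) $|Y|\ge|\gamma(x_0)|$ for all $Y\in K$;
- (b) $K+h\subset K$, and $K+c\subset K$ for all $c\ge0$;
- (c) $1+h\in K$ and $\Phi_1(K)\subset K$;
- (d) $\Phi_\tau(Y)\in K$ whenever $Y\in K$, $\operatorname{Re}Y\ge0$ and $0\le\tau\le1$.

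At $x_0$ we have $U^2\gamma=UV=j|UV|$. Thus $Y\in H_{x_0}$ implies $|U|^2|Y|\ge|UV|$, which is (a).

For (b), we need $\operatorname{Im}U(x)^2\ge0$ and $\operatorname{Im}(hU(x)^2)\ge0$ on $(0,x_0]$. The first follows from Stage 1. For the second, (1) shows that $V(x)V(x-1)-hU(x)^2$ is unchanged when $x$ increases by one. It therefore equals its value at $\sigma$, namely $1+h\sigma(1-\sigma)$. By (1) and (6), $\operatorname{Im}[V(x)\overline{V(x-1)}]=E\operatorname{Im}h$. Combining these identities gives
$$\operatorname{Im}(hU(x)^2)=2\operatorname{Re}V(x)\operatorname{Im}V(x-1)+(E-\sigma+\sigma^2)\operatorname{Im}h\ge0.$$

For (c), let $Y\in K$. If $x\le1$, both $1+h$ and $\Phi_1(Y)$ have imaginary part at least $\operatorname{Im}h$, so they belong to $H_x$. If $1<x\le x_0$, put
$$B=U(x)U(x-1),\qquad D=U(x-1)^2(Y-\gamma(x-1)).$$
Both have nonnegative imaginary part. By (1), $\gamma(x)=\Phi_1(\gamma(x-1))$, and substitution gives
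$$U(x)^2(1+h-\gamma(x))=B,\qquad U(x)^2(\Phi_1(Y)-\gamma(x))=\frac{BD}{B+D}.$$
Here $B+D=U(x-1)^2(1+Y)\ne0$. The last fraction has imaginary part $(|B|^2\operatorname{Im}D+|D|^2\operatorname{Im}B)/|B+D|^2\ge0$, which proves (c).

For (d), write $1/Y=a-jb$ with $a\ge0$ and $b>0$. The imaginary part $y$ of $Y/(1+\tau Y)$ decreases with $\tau$. Its real part is $\sqrt{y/b-y^2}$, which is concave in $y$. Consequently $\Phi_\tau(Y)$ is a convex combination of $\Phi_0(Y)$ and $\Phi_1(Y)$, plus a nonnegative real number. Now (b), (c) and convexity give (d).

Let $d(Y)$ be the distance from $Y$ to $K$. By (b), adding $h$ or a nonnegative real number to $Y$ cannot increase $d$. If $\operatorname{Re}Y\ge0$, the nearest point $Z\in K$ satisfies $\operatorname{Re}Z\ge\operatorname{Re}Y$, again by (b). Hence (d) yields
$$d(\Phi_\tau(Y))\le\frac{|Y-Z|}{|1+\tau Y||1+\tau Z|}\le\frac{d(Y)}{|1+\tau Y|},\qquad0\le\tau\le1.\tag{7}$$

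*Stage 3: An arbitrary network.* Let $L\in\mathcal L$ and $(L+hI)u=f$ with $u\ne0$. Label the nodes so that $t_i=|u_i|$ satisfies $0=t_0\le t_1\le\dots\le t_n$. We will prove that
$$t_n|\gamma(x_0)|\le\sum_k|f_k|.\tag{8}$$
When $f$ is $h$ times a coordinate vector, $u$ is a column of $(I+gL)^{-1}$. So (8) gives the upper bound in (4), and by (2) the string $L_{x_0}$ attains it.

For an edge $e=\{i,l\}$ with $i<l$, put $F_e=w_e|u_l-u_i|$ and $J_e=w_e\operatorname{Im}(\bar u_iu_l)$. Consider the numbers
$$w_e\bar u_i(u_l-u_i)\qquad\text{and}\qquad w_e\bar u_l(u_l-u_i).$$
Their moduli are $t_iF_e$ and $t_lF_e$, and both have imaginary part $J_e$. The second has nonnegative real part, and equals the first plus $F_e^2/w_e$. We may therefore define, for $t_i\le t\le t_l$,
$$A_e(t)=\sqrt{t^2F_e^2-J_e^2}\ge0,\qquad q_e(t)=A_e(t)+jJ_e,$$
and these functions satisfy
$$\begin{gathered}q_e(t_l)=w_e\bar u_l(u_l-u_i),\qquad q_e(t_i)\in w_e\bar u_i(u_l-u_i)+[0,\infty),\\ A_e(t_l)-A_e(t_i)\le F_e^2/w_e.\end{gathered}\tag{9}$$

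For $t_k\le t\le t_{k+1}$, let $Q_k(t)$ be the sum of $q_e(t)$ over the edges with $i\le k<l$. These edges form a cut. Set $Q_n=0$, and for $t_k>0$ define
$$X_k=h+Q_{k-1}(t_k)/t_k^2,\qquad Y_k=Q_k(t_k)/t_k^2.$$
Multiplying row $k$ of $(L+hI)u=f$ by $\bar u_k$ and using (9) gives $Y_k\in X_k-f_k/u_k+[0,\infty)$. Therefore
$$t_kd(Y_k)\le t_kd(X_k)+|f_k|.\tag{10}$$

We next show that, for $k<n$ and $t_k>0$,
$$t_{k+1}d(X_{k+1})\le t_kd(Y_k).\tag{11}$$
If $t_{k+1}=t_k$, then $X_{k+1}=Y_k+h$ and (11) follows from (b). Otherwise write $Q_k=A+jJ$, where $J$ is constant. All sums below run over the cut, whose weight is $\mu=\sum w_e\ge1$. On $(t_k,t_{k+1}]$ each $A_e$ is positive, and the Cauchy–Schwarz inequality gives
$$tA'=\sum\frac{|q_e|^2}{A_e}\ge\frac{|Q_k|^2}{A}.$$
This says that $|Q_k(t)|^2/t^2$ is nondecreasing. With $F=|Q_k(t_{k+1})|/t_{k+1}>0$, we obtain
$$\tilde A(t):=\sqrt{t^2F^2-J^2}\ge A(t)\qquad\text{on }[t_k,t_{k+1}],$$
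with equality at $t_{k+1}$.

A second use of Cauchy–Schwarz gives $1/A\le\mu^{-2}\sum w_e^2/A_e$. Since $t/A_e=A_e'/F_e^2$, it follows from (9) that
$$\tau:=\frac{\tilde A(t_{k+1})-\tilde A(t_k)}{F^2}=\int_{t_k}^{t_{k+1}}\frac{t\,dt}{\tilde A}\le\frac1{\mu^2}\sum w_e^2\int_{t_k}^{t_{k+1}}\frac{t\,dt}{A_e}\le\frac1\mu\le1.$$
Put $\tilde Y=(\tilde A(t_k)+jJ)/t_k^2$. It lies in $Y_k+[0,\infty)$ and has nonnegative real part. From $t^2/(\tilde A+jJ)=(\tilde A-jJ)/F^2$ we get $1/(X_{k+1}-h)=1/\tilde Y+\tau$. Hence
$$X_{k+1}=\Phi_\tau(\tilde Y),\qquad|1+\tau\tilde Y|=t_{k+1}/t_k,$$
and (7) proves (11).

Finally, let $k$ be the first index with $t_k>0$. Every edge contributing to $Q_{k-1}$ has $u_i=0$, so
$$X_k=h+\sum w_et_l/t_k\in h+[1,\infty)\subset K.$$
Starting there and alternating (10) and (11) gives $t_nd(Y_n)\le\sum|f_k|$. Since $Y_n=0$, property (a) yields (8).

*Stage 4: The bound (5).* This is the standard argument for Agmon's inequality. Keep the ordering of Stage 3, and now put $E=u^*Lu$ and $M=u^*u$. The cut condition gives
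$$E\ge\sum_ew_e(t_l-t_i)^2\ge\sum_k(t_{k+1}-t_k)^2.$$
Therefore $t_n^2=\sum_k(t_{k+1}-t_k)(t_{k+1}+t_k)\le2\sqrt{EM}$. For $h\notin(-\infty,0]$,
$$t_n\sum_k|f_k|\ge|E+hM|\ge(E+|h|M)\cos\tfrac{\arg h}2\ge t_n^2\operatorname{Re}\sqrt h.$$
As $\operatorname{Re}\sqrt h=|h|\operatorname{Re}\sqrt g$, this proves (5). ∎

### B. $\mathscr H_\infty$-norm Limitations

Near a pole of $G$ the loop gain is large, and the uniform strings come arbitrarily close to the worst-case peak. This has two consequences:

1. The limiting peak is an explicit function of the Laurent coefficients.
2. Even a simple pole can make this peak infinite.

**Theorem 2.** *Let $G\in\mathscr R$ have a pole of multiplicity $m$ at $p\in\overline{\mathbb C}_+$, with expansion $G(s)=\sum_{k\ge-m}a_k(s-p)^k$. Define*
$$\kappa(p)=\begin{cases}0,&p\in j\mathbb R,\ m=1,\ \operatorname{Re}a_{-1}>0,\\[1mm]\dfrac{4\sqrt{a_{-2}}}{\pi\operatorname{Re}a_{-1}},&p\in j\mathbb R,\ m=2,\ a_{-2}\in(0,\infty),\ \operatorname{Re}a_{-1}>0,\\[2mm]\infty,&\text{otherwise.}\end{cases}$$
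*With $D_\delta=\{s\in\mathbb C_+:0<|s-p|<\delta\}$,*
$$\lim_{\delta\to0}\,\liminf_{N\to\infty}\,\sup_{s\in D_\delta}|S_N(s)|=\lim_{\delta\to0}\,\sup_{L\in\mathcal L}\,\sup_{s\in D_\delta}|S^L(s)|_{\max}=\kappa(p).\tag{12}$$

The bound printed in [1] for $m=2$ is $4/(\pi|a_{-1}\sqrt{a_{-2}}|)$. It needs a correction, because replacing $G(s)$ by $G(s/\epsilon)$ multiplies it by $\epsilon^{-2}$ and leaves every norm unchanged. Restoring a factor of $a_{-2}$ in the expansion of $1/G$ used there gives $4\sqrt{|a_{-2}|}/(\pi|a_{-1}|)$. When $a_{-2}$ and $a_{-1}$ are both positive this equals $\kappa(p)$, so in that case the lower bound is essentially due to [1].

**Example 2.** The loop $G=(s+1)^4/(s^2+1)^2$ from [1] has $a_{-2}=1$ and $a_{-1}=2-j$ at $p=j$. The lower bound found there is $4/(\pi\sqrt5)\approx0.569$. The exact limiting peak is $2/\pi\approx0.637$. Furthermore $\sqrt G=1+2s/(s^2+1)$ has real part at least one on $\mathbb C_+$. So (5) gives $\|S^L\|_{\max}\le1$ for every $L\in\mathcal L$.

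*Proof of Theorem 2.* The first quantity in (12) is at most the second. After some preliminary estimates, we bound the second from above and the first from below.

*Stage 1: Large loop gains.* For large $|g|$, let $\theta=\alpha+j\beta$ be the small solution of $2\sinh(\theta/2)=1/\sqrt g$. The quantity $|\beta|$ depends continuously on $g$, even across the negative real axis. Taking real parts shows that, as $g\to\infty$,
$$|\theta|\sim|g|^{-1/2},\qquad\alpha=(1+o(1))\,|\theta|^2\operatorname{Re}\sqrt g.\tag{13}$$
Interpolating (3) gives
$$2\sinh\theta\;U(x)=e^{x\theta}\chi(\theta)-e^{-x\theta}\chi(-\theta),\qquad\chi(\theta)=\sigma e^{(1-\sigma)\theta}+(1-\sigma)e^{-\sigma\theta}.$$
Since $\chi(0)=1$ and $\chi'(0)=0$, the odd function $\eta=\frac12\log(\chi(\theta)/\chi(-\theta))$ is $O(|\theta|^3)$, uniformly in $\sigma$. It is zero for integer $x$. For fixed $\sigma$, $U(x)$ is a constant multiple of $\sinh(x\theta+\eta)$. At any point where $G=g$, we therefore have
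$$S_x=\sinh\theta\,\tanh z-h/2,\qquad z=(x+\tfrac12)\theta+\eta.\tag{14}$$

Let $z=z_1+jz_2$ with $z_1>0$. The identity $|\tanh z|^2=(\sinh^2z_1+\sin^2z_2)/(\sinh^2z_1+\cos^2z_2)$ implies
$$|\tanh z|\le1+\frac1{z_1},\qquad\text{and}\qquad|\tanh z|\le1+\frac1{\pi/2-|z_2|}\quad\text{if }|z_2|<\frac\pi2.\tag{15}$$
At least one of $z_1$ and $\pi/2-|z_2|$ is no smaller than $\frac\pi2z_1/(z_1+|z_2|)$. Hence
$$|\tanh z|\le2+\frac{2|z|}{\pi\operatorname{Re}z}.\tag{16}$$

*Stage 2: The upper bound.* Assume $\kappa(p)<\infty$, and let $s\to p$ along any sequence in $\mathbb C_+$. After passing to a subsequence, $\operatorname{Re}\sqrt{G(s)}\to\rho\in[0,\infty]$. If $m=1$, then $\arg G$ stays away from $\pm\pi$, so $\rho=\infty$. If $m=2$, one square root of $G$ is
$$R(s)=\frac{\sqrt{a_{-2}}}{s-p}+\frac{a_{-1}}{2\sqrt{a_{-2}}}+O(s-p).\tag{17}$$
Since $\operatorname{Re}\sqrt G\ge\operatorname{Re}R$, we get $\rho\ge2/(\pi\kappa(p))$.

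If $\rho=\infty$, then $\sup_L|S^L(s)|_{\max}\to0$ by (5). If $\rho<\infty$, then $G(s)$ is eventually non-real, and $\alpha\sim\rho|\theta|^2$. In (14) we have $z=(x+\frac12)(\theta+O(|\theta|^3))$, so $\operatorname{Re}z/|z|\sim\rho|\theta|$ uniformly in $x$. Theorem 1 and (16) now give
$$\limsup\,\sup_{L\in\mathcal L}|S^L(s)|_{\max}\le\frac2{\pi\rho}\le\kappa(p).$$

*Stage 3: The lower bound.* The use of eigenvalue density and of the first resonance in this stage follows [1].

Suppose first that $G$ takes a negative real value on every $D_\delta$. By the open mapping theorem, $-1/G(D_\delta)$ contains a subinterval of $(0,4)$. For all large $N$, this interval contains one of the eigenvalues $2-2\cos\frac{(2k-1)\pi}{2N+1}$ of $L_N$. Each eigenvector of this irreducible tridiagonal matrix has a nonzero first entry. So $S_N$ has a pole in $D_\delta$, and the first quantity in (12) is infinite.

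Otherwise, for small $\delta$, $\arg G$ is continuous on $D_\delta$ with values in $(-\pi,\pi)$. Along $s=p+\epsilon e^{j\varphi}$ it equals a determination of $\arg a_{-m}-m\varphi+o(1)$. This excludes $p\in\mathbb C_+$, and forces $|\arg a_{-m}|\le\pi-m\pi/2$. If $m=2$, then $a_{-2}>0$, and $R=\sqrt G$ on $D_\delta$ by continuity. Thus $\operatorname{Re}R\ge0$ on the imaginary axis near $p$. In summary,
$$p\in j\mathbb R,\qquad m\le2,\qquad\operatorname{Re}a_{-1}\ge0,\qquad a_{-2}>0\ \text{ if }m=2.\tag{18}$$

There is nothing to prove if $\kappa(p)=0$. In the remaining cases, $\operatorname{Re}\sqrt G\to2/(\pi\kappa(p))$ along at least one side of $p$ on the imaginary axis. For $m=2$ this follows from (17). For $m=1$ and $\operatorname{Re}a_{-1}=0$, take the side on which $\operatorname{Re}G\to-\infty$. There $\operatorname{Im}G$ is bounded, so
$$\operatorname{Re}\sqrt G=\frac{|\operatorname{Im}G|}{2|\operatorname{Im}\sqrt G|}\to0.\tag{19}$$

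On the chosen side, (13) gives $|\beta|\sim|\theta|$. By the intermediate value theorem, for large $N$ there are points $s_N\to p$ on this side at which $|\beta|=\pi/(2N+1)$. At these points
$$\tanh z=\coth\big((N+\tfrac12)\alpha\big)\ge\frac{2|\beta|}{\pi\alpha},$$
with a pole if $\alpha=0$. By (13) and (14),
$$|S_N(s_N)|\ge\frac{2+o(1)}{\pi\operatorname{Re}\sqrt{G(s_N)}}-o(1).\tag{20}$$
The right side tends to $\kappa(p)$. For each $\delta$, the points $s_N$ eventually lie in the closure of $D_\delta$, which completes the proof. ∎

### C. Bounds over the Whole Frequency Range

Away from the poles of $G$, what matters is the gain margin condition
$$\frac1{1+\lambda G}\in\mathscr H_\infty\quad\text{for all }\lambda\in(0,\Lambda].\tag{21}$$
It says that $G$ omits $(-\infty,-1/\Lambda]$ on $\overline{\mathbb C}_+\cup\{\infty\}$. In particular, it implies (18) at every pole in $\overline{\mathbb C}_+$.

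**Theorem 3.** *Let $G\in\mathscr R$ be proper, and let $4\le\Lambda<\infty$.*

*(i) $\sup_{L\in\mathcal L_\Lambda}\|S^L\|_{\max}<\infty$ if and only if (21) holds and $\operatorname{Re}a_{-1}>0$ at every imaginary axis pole.*

*(ii) Assume (21) with $\Lambda=4$. At each imaginary axis pole, put $\kappa_N(p)=\kappa(p)$ if $\operatorname{Re}a_{-1}>0$. Otherwise $\operatorname{Im}G(p+jy)\sim by^\ell$ as $y\to0$, for some $b\ne0$ and integer $\ell\ge0$, and we put*
$$\kappa_N(p)=\frac4{\pi|b|\,|a_{-m}|^{\ell/m}}\left(\frac{2N}\pi\right)^{1+2\ell/m}.$$
*Then, as $N\to\infty$,*
$$\|S_N\|_\infty\sim\max\left\{\left\|\frac2{1+\sqrt{1+4G}}\right\|_\infty,\ \max_p\kappa_N(p)\right\},$$
*where the inner maximum is zero if there are no such poles.*

**Example 3.** Let $G=1/(s^2+1)+1/(s+1)$. The numerator of $1+\lambda G$ is
$$s^3+(1+\lambda)s^2+(1+\lambda)s+1+2\lambda.$$
This is Hurwitz for every $\lambda>0$, so every network in $\mathcal L$ is stable. The poles at $\pm j$ are simple, and the bound of [1] is zero. However their residues are imaginary, with $\ell=0$ and $|b|=1/2$. Hence $\|S_N\|_\infty\sim16N/\pi^2$.

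*Proof of Theorem 3.* Let $\Omega_\delta$ be $\overline{\mathbb C}_+\cup\{\infty\}$ with open discs of radius $\delta$ around the imaginary axis poles removed. Under (21), $G(\Omega_\delta)$ is a compact subset of $\mathbb C\setminus(-\infty,-1/\Lambda]$.

*Step 1: Sufficiency in (i).* By (18), every $\kappa(p)$ is finite. For small $\delta$, Theorem 2 therefore bounds $|S^L|_{\max}$ on each $D_\delta$. On $\Omega_\delta$, compactness bounds $|1+\lambda G|$ away from zero uniformly for $\lambda\in[0,\Lambda]$. Since $L$ is symmetric, this bounds $S^L$ there too.

*Step 2: Necessity in (i).* The residue condition is necessary by Theorem 2. If $\xi$ is a real unit eigenvector of $L$ with eigenvalue $\lambda$, then $\xi^TS^L\xi=1/(1+\lambda G)$. It therefore suffices to realise every $\lambda\in(0,\Lambda]$ as an eigenvalue in $\mathcal L_\Lambda$.

For $\lambda\ge1$, take $L=[\lambda]$. For $\lambda<1$, write $\lambda=4\sin^2(\beta/2)$ with $0<\beta<\pi/3$, and set $h=-\lambda$. By (3),
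$$V(N-\tfrac12)=\cos N\beta,\qquad V(N)=\frac{\cos((N+\frac12)\beta)}{\cos(\beta/2)}.$$
Modulo one, the positive odd multiples of $\pi/(2\beta)$ are dense if this number is irrational, and symmetric under negation if it is rational. So one of them lies in $[N,N+\frac12]$ for some $N\ge1$. Then $V(N-\frac12)V(N)\le0$, and $V(x)=0$ for some $x\in[N-\frac12,N]$. By (2), $\lambda$ is an eigenvalue of $L_x$. Since $\sigma\ge\frac12$, Gershgorin's theorem gives $L_x\in\mathcal L_4$.

*Step 3: Proof of (ii).* We use the closed form from [2] (see also [1]), which follows from (3):
$$S_N=(1-\zeta)\frac{1-\zeta^{2N}}{1+\zeta^{2N+1}},\qquad\zeta=\frac{\sqrt{1+4G}-1}{\sqrt{1+4G}+1}.$$
On $\Omega_\delta$ we have $\max|\zeta|<1$, so $S_N\to2/(1+\sqrt{1+4G})$ uniformly there. If every residue has positive real part, the claim follows from Theorem 2 on letting $\delta\to0$.

Suppose instead that some poles have $\operatorname{Re}a_{-1}=0$. By (21), $S_N\in\mathscr H_\infty$, so its norm can be computed on the imaginary axis. Outside fixed neighbourhoods of these poles, the argument just given bounds $S_N$ uniformly in $N$.

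Let $p$ be such a pole. Near $p$, $\operatorname{Im}G$ is bounded on the axis. On a side of $p$ where $\operatorname{Re}G\to+\infty$, (5) bounds $S_N$. On at least one side $\operatorname{Re}G\to-\infty$, so (21) prevents $\operatorname{Im}G$ from vanishing identically. Thus $b$ and $\ell$ exist. On any such side, $|\theta|^2\sim|y|^m/|a_{-m}|$, and the identity in (19) gives
$$\operatorname{Re}\sqrt G\sim c|\theta|^q,\qquad c=\tfrac12|b||a_{-m}|^{\ell/m},\qquad q=1+2\ell/m.$$
Hence (20) gives $|S_N(s_N)|\ge(1+o(1))\kappa_N(p)$.

For the matching upper bound, fix $\epsilon\in(0,1)$ and work in a sufficiently small neighbourhood of $p$, independent of $N$. Where $(2N+1)|\beta|\le(1-\epsilon)\pi$, equations (14) and (15) bound $S_N$ uniformly in $N$. Elsewhere $|\theta|\ge(1-\epsilon)\pi/(2N+1)$, and (13), (14) and (16) give
$$|S_N|\le1+\frac{2(1+\epsilon)}{\pi c|\theta|^q}\le\left(\frac{1+\epsilon}{(1-\epsilon)^q}+o(1)\right)\kappa_N(p).$$
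Since $\kappa_N(p)\to\infty$ and $\epsilon$ is arbitrary, (ii) follows. ∎

### D. Limitations Imposed by the Plant

The constant $\kappa(p)$ depends on the compensator. The last result shows that, for strictly proper plants and without a bandwidth requirement, the two obstructions found in [1] are the only ones that no compensator can remove. Call $C\in\mathscr R$ *admissible* if it is proper and there is no pole-zero cancellation between $P$ and $C$ in $\overline{\mathbb C}_+$.

**Theorem 4.** *Let $P\in\mathscr R$ be strictly proper, and let $4\le\Lambda<\infty$. If $P$ has no pole in $\mathbb C_+$ and no imaginary axis pole of multiplicity greater than two, then*
$$\inf_{C\text{ admissible}}\ \sup_{N\in\mathbb N}\|S_N\|_\infty=\inf_{C\text{ admissible}}\ \sup_{L\in\mathcal L_\Lambda}\|S^L\|_{\max}=1.$$
*Otherwise both infima are infinite.*

*Proof.* The infinite case follows from Theorem 2, and the lower bound of one follows from $S_N(\infty)=1$. For the upper bound we use a low gain design. If $P$ is stable, constant gains tending to zero suffice. Otherwise choose $C_1,C_2\in\mathscr R\cap\mathscr H_\infty$ such that
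$$PC_1-\sum_p\frac1{s-p}\in\mathscr H_\infty,\qquad PC_2-\sum_{p\text{ double}}\frac1{(s-p)^2}\in\mathscr H_\infty,$$
where $p$ ranges over the imaginary axis poles of $P$. These are finitely many conjugate symmetric Hermite interpolation conditions. They can be met by real polynomials divided by a power of $s+1$.

For $\epsilon>0$, the compensator $C=\epsilon C_1+\epsilon^3C_2$ is stable and preserves the multiplicity of each $p$, so it is admissible. Given $s\in\mathbb C_+$, take the nearest $p$ and write $\nu=\epsilon/(s-p)=a+jb$, where $a>0$. Uniformly in $s$,
$$G=\nu+\epsilon'\nu^2+O(\epsilon),\qquad\epsilon'\in\{0,\epsilon\}.$$

If $|\nu|\le6$, then $\operatorname{Re}G\ge-O(\epsilon)$. So $|1+\lambda G|\ge1-O(\epsilon)$ for $\lambda\in[0,\Lambda]$, and $|S^L|_{\max}\le1+O(\epsilon)$ on $\mathcal L_\Lambda$.

If $|\nu|>6$, then $a\ge3$ or $|b|\ge3$. For small $\epsilon$ it follows that
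$$\begin{aligned}2(\operatorname{Re}\sqrt G)^2=|G|+\operatorname{Re}G&\ge|b|\sqrt{1+\epsilon'^2b^2}+a-\epsilon'b^2-O(\epsilon)\\&\ge a+\frac{|b|}{1+2\epsilon|b|}-O(\epsilon)\ge2.\end{aligned}$$
Then (5) gives $|S^L|_{\max}\le1$. Letting $\epsilon\to0$ proves the theorem. ∎

## IV. Conclusions

Among grounded undirected networks of identical agents with minimum cut at least one, an explicit string has the largest sensitivity entry at every non-real loop gain. The limiting peak of the uniform string at an imaginary axis pole has been computed exactly, and it is also the worst case over this class. For proper loops and bounded Laplacian spectra, a uniform entrywise bound is equivalent to a gain margin condition together with a sign condition on the residues. Directed graphs and agents with different dynamics have not been treated. Theorem 3(ii) also leaves out loops that only marginally fail the gain margin condition.
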